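# The quadratic regulator for a Volterra integrodifferential equation on long horizons: linear growth of the Riccati solution and half-plane capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riccati matrix $P(T)$ of a Volterra integrodifferential system in $\mathbb R^n$ as the horizon $T$ tends to infinity. The cost has the weight $e^{2\alpha t}$ and no terminal term. We assume that, in the half-plane $\operatorname{Re}s>-\alpha$, the Laplace transform of the continuous memory kernel is holomorphic and $O(1/|s|)$ for large $|s|$, and that it continues meromorphically along every path which avoids a discrete set. We prove that $\operatorname{tr}B^*P(T)B=O(T)$, where $B$ is the control matrix, and that the order is exactly $T$ if and only if the transfer function is multivalued in that half-plane. When the memory acts through scalar channels which can be independently excited and observed, we compute the limit of $\operatorname{tr}B^*P(T)B/T$. Each channel contributes one half of the least half-plane capacity of a cut which makes its transform single valued.

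## 1 Introduction

A basic fact of linear control theory is that the solution of the Riccati equation of a controllable system in $\mathbb R^n$ has a limit when the horizon tends to infinity. This remains true when the cost is weighted by $e^{2\alpha t}$, and the limit is used to design feedbacks with the prescribed decay rate $\alpha$ [2].

For systems with memory, Pritchard and You [13] obtained the optimal control from a Fredholm equation. Pandolfi [10] derived a Riccati system on a state space whose memory is no longer than the horizon; see [1, 11] for extensions. His construction imposes no growth condition on the kernel. So it makes sense for every $T$ even when $\alpha$ exceeds the rate at which the memory fades. Stabilization by Riccati methods, on the other hand, is studied for decay rates below a threshold set by the memory (see for example [15]). Our goal is to find what the Riccati solution does beyond that threshold. We know of no earlier result on its rate of growth.

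We consider the system and the cost
$$x'=Ax+\int_0^tN(t-\tau)x(\tau)\,d\tau+Bu,\qquad x(0)=x_0, \tag{1}$$
$$\int_0^Te^{2\alpha t}\left[x^*Qx+|u|^2\right]dt. \tag{2}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $N$ is continuous, and $Q\ge0$ has rank $p\geq1$. The minimum of (2) is $x_0^*P(T)x_0$. When $A=0$ and $\alpha=0$, $P(T)$ is the matrix $P_0(0)$ of the Riccati system in [10] with zero terminal weight.

Under the continuation assumption stated in the abstract, we prove that $\operatorname{tr}B^*P(T)B$ grows at most linearly, and exactly linearly when the transfer function is multivalued (Theorem 11). Our main result is Theorem 10. Suppose that $N=F\operatorname{diag}(k_1,\dots,k_r)\,C$, where the $k_j$ satisfy the same assumption, and that $C(sI-A)^{-1}B$ and $Q^{1/2}(sI-A)^{-1}F$ have rank $r$. Then
$$\lim_{T\to\infty}\frac{\operatorname{tr}B^*P(T)B}{T}=\frac12\sum_{j=1}^r c\left(e^{\alpha t}k_j\right),$$
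where $c(k)$ is the least half-plane capacity of a cut outside which $\hat k$ is single valued. The matrices $A$, $B$, $Q$ enter only through the rank conditions. For example, let $B=I$, $Q>0$, $\alpha>0$ and $N(t)=(1+t)^{-\gamma}A_1$ with $A_1$ invertible. Then $P(T)/T\to(\alpha^2/4)I$ for every $\gamma>0$.

The closest earlier results belong to other fields. Cuts of minimal capacity govern the rational approximation of multivalued functions (Stahl [16], Gonchar and Rakhmanov [8]). Bertola and Tovbis [4] minimize the capacity used here, in the study of soliton condensates. Our estimate from above adapts Pólya's method for Hankel determinants and Parfenov's method [12] for singular values. In the estimate from below we study a logarithmic error on a Riemann surface, as Baratchart, Stahl and Yattselev [3] do for rational approximants and finitely many sheets. We combine this with a device from value distribution theory, due to Eremenko and Sodin [7] and to Eremenko, Fuglede and Sodin [6]. In this way we can allow infinitely many sheets, and we need no information on the extremal cut.

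Section 2 defines the capacity of a kernel, relates $P(T)$ to a Fredholm determinant and estimates it from above. Section 3 constructs a cut from the optimal controls, which gives the estimate from below. The theorems and two explicit examples are in Section 3.1.

## 2 The capacity of a kernel, the Fredholm determinant and the estimate from above

Multiplication of $x$ and $u$ by $e^{\alpha t}$ replaces $A$, $N$, $\alpha$ with $A+\alpha I$, $e^{\alpha t}N$, $0$. So *we take $\alpha=0$ until the examples.*

Matrices may be complex, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the $L^2$ norm. A *kernel* is a continuous matrix function of exponential order on $[0,\infty)$, and a hat denotes the Laplace transform. We put
$$\Pi=\{\operatorname{Re}s>0\},\qquad D_\rho=\{s\in\Pi:|s|>\rho\}.$$

**Definition 1.** A kernel $K$ is *tame* if $\hat K$ extends holomorphically to some $D_\rho$ and is $O(1/|s|)$ there.

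A tame kernel is *continuable* if there is a set $E\subset\Pi$, without accumulation points in $\Pi$, such that $\hat K$ continues meromorphically along every path in $\Pi\setminus E$. The germs so obtained are its *branches*, and those of $\hat K$ on $D_\rho$ are *principal*.

A square continuable kernel is *fully branched* if $\det(\hat K_{(1)}-\hat K_{(2)})\not\equiv0$ for any two distinct branches at the same point. This is automatic for scalar continuable kernels and for their products with an identity matrix.

The Green function of $\Pi$ is $g(s,z)=\log|(s+\bar z)/(s-z)|$. For positive measures we write
$$U^\mu=\int g(\cdot,z)\,d\mu(z),\qquad I(\mu,\nu)=\int U^\mu d\nu,\qquad I(\mu)=I(\mu,\mu).$$
We recall that $2I(\mu,\nu)\le I(\mu)+I(\nu)$. See [5] for this and the other standard facts of potential theory.

**Definition 2.** The *half-plane capacity* of $X\subset\Pi$ is
$$\operatorname{hcap}X=\sup_\mu\Big[4\int\operatorname{Re}z\,d\mu-2I(\mu)\Big], \tag{3}$$
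where $\mu$ runs over the finite positive measures with compact support in $X$.

Let $K$ be tame. A bounded open set $O\subset\Pi$ is a *cut* for $K$ if some single valued meromorphic function, defined on a neighbourhood of $\Pi\setminus O$ in $\Pi$, equals $\hat K$ for large $|s|$. We put
$$c(K)=\inf\{\operatorname{hcap}O:\ O\text{ is a cut for }K\}.$$

The quantity (3) is the Dirichlet energy of [4]. It is monotone. It is also subadditive on open sets, because $I(\mu_1+\mu_2)\ge I(\mu_1)+I(\mu_2)$.

A superharmonic function $v\geq0$ on $\Pi$ has the representation $v=\beta\operatorname{Re}s+\mathcal P[\nu_0]+U^\nu$, where $\mathcal P$ is the Poisson integral. If $\beta=0$, then
$$\frac1\pi\int_{\mathbb R}v(\sigma+i\omega)\,d\omega=\frac{\nu_0(\mathbb R)}{\pi}+2\int\min(\sigma,\operatorname{Re}z)\,d\nu ,$$
and if $\beta>0$ the left side is infinite. So the left side is nondecreasing in $\sigma$. We denote its limit as $\sigma\to\infty$ by $M(v)$.

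**Lemma 3.** *Let $v\ge0$ be superharmonic on $\Pi$.*

*(a) If $v\ge\operatorname{Re}s$ on $X$, then $\operatorname{hcap}X\le M(v)$.*

*(b) If $v\ge\operatorname{Re}s-\sigma$ for large $\operatorname{Re}s$, then $v\ge\operatorname{Re}s$ on $\Pi$.*

*(c) Given $\rho,\eta>0$, there is $\varepsilon>0$ with the following property. The union of the rectangle $\{0<\operatorname{Re}s<2\varepsilon,\ |\operatorname{Im}s|<\rho+1\}$ and any finite subset of $\Pi$ lies in a bounded open set of capacity less than $\eta$.*

*Proof.* (a) Let $M(v)<\infty$. The harmonic part of $\min(v,\operatorname{Re}s)$ is a multiple of $\operatorname{Re}s$, hence zero. So $\min(v,\operatorname{Re}s)=U^\nu$, and $2I(\nu)\le2\int\operatorname{Re}z\,d\nu\le M(v)$. For $\mu$ supported in $X$,
$$4\int\operatorname{Re}z\,d\mu=4I(\mu,\nu)\le2I(\mu)+M(v).$$

(b) For large $\sigma'$, the function $v-(1-\sigma/\sigma')\operatorname{Re}s$ is bounded below in the strip $0<\operatorname{Re}s<\sigma'$ and has nonnegative lower limits on both sides. So it is nonnegative. Let $\sigma'\to\infty$.

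(c) Apply (a) to the open sets $\{v>\operatorname{Re}s\}$, where $v$ is a small multiple of $\operatorname{Re}(1+s)^{-1}$ or of $g(s,z)$. The first contains a thin rectangle and the second contains $z$. Use subadditivity and intersect with a large disc. ∎

By (c), a bounded set without accumulation points in $\Pi$ lies in bounded open sets of arbitrarily small capacity. By (a), with a multiple of $\operatorname{Re}(1/s)$, half discs have finite capacity. So $c(K)<\infty$.

We return to the control problem. Write $Q=L^*L$ with $L$ of size $p\times n$, and let $G$ be the impulse response:
$$\hat G(s)=L\,(sI-A-\hat N(s))^{-1}B .$$
If $N$ is tame or continuable, so is $G$. When $x_0=B\xi$ we have $Lx=G\xi+G*u$.

For any $p\times m$ kernel $G$ we define
$$\Phi_G(T)=\min\left\{\|G+G*u\|^2+\|u\|^2:\ u\in L^2(0,T;\mathbb C^{m\times m})\right\}, \tag{4}$$
with norms on $(0,T)$. This is a nondecreasing function of $T$. For the impulse response of (1),
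$$\Phi_G(T)=\operatorname{tr}B^*P(T)B .$$

Let $G_T$ be the operator of convolution with $G$ on $L^2(0,T)$. For a Hilbert–Schmidt operator $X$ we put $\ell(X)=\log\det(I+X^*X)$. See [14] for operator determinants. The next lemma is the classical formula for the derivative of a Fredholm determinant with respect to an endpoint.

**Lemma 4.** $\ \ell(G_T)=\int_0^T\Phi_G(t)\,dt$.

*Proof.* Translate the interval to $(-T,0)$. Then $G_T^*G_T$ has the continuous kernel
$$\mathsf k(\tau,\tau')=\int_{\max(\tau,\tau')}^0G(t-\tau)^*G(t-\tau')\,dt,$$
which does not depend on $T$. When we add the interval $(-T-h,-T)$, the determinant is multiplied by that of the Schur complement. This factor is $1+h\operatorname{tr}S+o(h)$, where
$$\xi^*S\xi=\xi^*\mathsf k(-T,-T)\xi-\left\langle(I+G_T^*G_T)^{-1}\mathsf k(\cdot,-T)\xi,\ \mathsf k(\cdot,-T)\xi\right\rangle .$$
Put $f=G(\cdot+T)\xi$, so that $G_T^*f=\mathsf k(\cdot,-T)\xi$. The right side is then the minimum of $\|f+G_Tu\|^2+\|u\|^2$. So $\operatorname{tr}S=\Phi_G(T)$. This is continuous in $T$, and the lemma follows. ∎

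We need two inequalities:
$$\ell(X+Y)\le\ell(\sqrt2X)+\ell(\sqrt2Y), \tag{5}$$
$$\ell(YX)\le\log\det\left(I+X^*(I+Y^*Y)X\right)\le\ell(X)+\ell(Y). \tag{6}$$
The first follows from $\det(I+S_1+S_2)\le\det(I+S_1)\det(I+S_2)$, valid for $S_1,S_2\ge0$. For the second, put $S=I+Y^*Y$, expand $\det(I+X^*SX)=\sum_k\operatorname{tr}\Lambda^k(X^*SX)$, and use $\|\Lambda^kS\|\le\det S$.

Consequently the quantity
$$\kappa(K)=\sup_{\lambda>0}\ \limsup_{T\to\infty}\frac{2\,\ell(\lambda K_T)}{T^2}$$
is subadditive with respect to both sums and convolutions of kernels.

**Proposition 5.** *If $K$ is a tame $p\times m$ kernel, then $\kappa(K)\le\dfrac{pm}{p+m}\,c(K)$.*

*Proof.* **The contour.** Fix a cut $O$ and $\eta>0$, and write $\hat K$ also for the corresponding meromorphic function. Take $\rho$ so large that it is holomorphic and $O(1/|s|)$ on $D_{\rho-1}$. Take $\varepsilon$ from Lemma 3(c).

Only finitely many poles lie in $\{\operatorname{Re}s\ge\varepsilon\}\setminus O$. So there is an open set $O'\supset O$ which contains these poles and the rectangle of Lemma 3(c), with
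$$h:=\operatorname{hcap}O'\le\operatorname{hcap}O+\eta .$$
The points of $\{\operatorname{Re}s\ge\varepsilon\}$ where $\hat K$ is undefined or has a pole form a compact subset of $O'$. Cover it with the interiors of finitely many closed squares contained in $O'$. Let $\Delta$ be the union of these squares and of $\{0\le\operatorname{Re}s\le\varepsilon,\ |\operatorname{Im}s|\le\rho\}$. On $\Pi\setminus\operatorname{int}\Delta$ the function $\hat K$ is holomorphic and $O(1/(1+|s|))$.

For large $T$, move the line of Laplace inversion to the boundary of $\{\operatorname{Re}s>1/T\}\setminus\Delta$. This boundary consists of two half lines on $\operatorname{Re}s=1/T$ and of
$$\gamma=\partial\Delta\cap\{\operatorname{Re}s\geq1/T\},$$
whose length $|\gamma|$ is bounded. Extending $K$ by zero to $t<0$, we get $K=K^0+K^1$ a.e. on $\mathbb R$. Here $e^{-t/T}K^0$ is bounded in $L^2(\mathbb R)$ uniformly in $T$, and
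$$K^1(t)=\frac1{2\pi i}\int_\gamma e^{st}\hat K(s)\,ds .$$
Let $X^i$ be the operator with kernel $K^i(t-\tau)$ on $(0,T)^2$, so that $K_T=X^0+X^1$. We have $\ell(\lambda X^0)\le\lambda^2\|X^0\|_{HS}^2=O(T)$.

**Factorization.** For $0<\theta<1$ define $J_\theta:L^2(0,T)\to L^2(\gamma,|ds|)$ by
$$(J_\theta f)(s)=e^{\theta Ts}\int_0^Te^{-s\tau}f(\tau)\,d\tau .$$
Then
$$(X^1f)(t)=\frac1{2\pi i}\int_\gamma e^{(1-\theta)Ts}e^{-s(T-t)}\hat K(s)\,(J_\theta f)(s)\,ds .$$
So $X^1$ is the product of three operators: $m$ copies of $J_\theta$, a uniformly bounded multiplication, and $p$ copies of an operator with the singular values of $J_{1-\theta}$. By (6), for a constant $\lambda'$,
$$\ell(\lambda X^1)\le m\,\ell(\lambda'J_\theta)+p\,\ell(J_{1-\theta}). \tag{7}$$

**The determinant of $J_\theta$.** The operator $J_\theta J_\theta^*$ is dominated by the positive operator with kernel $e^{\theta T(s+\bar z)}/(s+\bar z)$. Fredholm's series and Cauchy's determinant give
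$$e^{\ell(\lambda J_\theta)}\le\sum_{k\geq0}\frac{\lambda^{2k}}{k!}\int_{\gamma^k}\exp\Big(2\theta T\sum_i\operatorname{Re}s_i-\sum_{i\ne j}g(s_i,s_j)\Big)\prod_i\frac{|ds_i|}{2\operatorname{Re}s_i}.$$
Let $\mu$ be the sum of the uniform probability measures on the circles $|s-s_i|=1/(2T)$. For large $T$ these circles lie in $O'$. Since $g$ is superharmonic in each variable,
$$I(\mu)\le\sum_{i\ne j}g(s_i,s_j)+\sum_i\log(2\operatorname{Re}s_i)+k\log(2T).$$
So the integrand is at most
$$(2T)^k\exp\Big(2\theta T\int\operatorname{Re}z\,d\mu-I(\mu)\Big)\le(2T)^ke^{\theta^2T^2h/2},$$
where we applied (3) to $\mu/(\theta T)$. Summing the series,
$$\ell(\lambda J_\theta)\le\tfrac12\theta^2T^2h+2\lambda^2|\gamma|T .$$
With (5) and (7) this gives $\kappa(K)\le\left(m\theta^2+p(1-\theta)^2\right)h$. Choose $\theta=p/(p+m)$ and take the infimum over $O$ and $\eta$. ∎

Monotonicity of $\Phi_G$ and Lemma 4 give
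$$\ell(G_T)\le T\,\Phi_G(T)\le\ell(G_{2T}). \tag{8}$$
Hence *$\Phi_G(T)=O(T)$ for every tame $G$.*

Now suppose that the memory has the form
$$N(t)=FK(t)C,\qquad K=\operatorname{diag}(K_1,\dots,K_q). \tag{9}$$
Here $K_j$ is a tame $r_j\times r_j$ kernel, $r=\sum r_j$, and $F$, $C$ are constant matrices. Then
$$\hat G=R_3+R_1(I-\hat KR_0)^{-1}\hat KR_2, \tag{10}$$
with the rational matrices
$$R_0=C(sI-A)^{-1}F,\quad R_1=L(sI-A)^{-1}F,\quad R_2=C(sI-A)^{-1}B,\quad R_3=L(sI-A)^{-1}B .$$
We put
$$\Gamma=\frac12\sum_{j=1}^qr_j\,c(K_j).$$

**Corollary 6.** *Under (9), $\kappa(G)\le\Gamma$.*

*Proof.* The $R_i$ are transforms of kernels for which the empty set is a cut. These kernels have $\kappa=0$ by Proposition 5. So $\kappa(G)\le\kappa(W)$, where $\hat W=\hat K(I-R_0\hat K)^{-1}$.

Let $R$ be the convolution operator of $R_0$ on $(0,T)$, and let $Y=I-RK_T$. The operator $RK_T$ is trace class and quasinilpotent, so $\det Y=1$. Since $W_TY=K_T$,
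$$\ell(\lambda W_T)=\log\det\left(Y^*Y+\lambda^2K_T^*K_T\right).$$
Moreover
$$Y^*Y+\lambda^2K_T^*K_T\le I+RR^*+(1+\lambda^2)K_T^*(I+R^*R)K_T .$$
Splitting the determinant and using (6), we get $\ell(\lambda W_T)\le2\ell(R)+\ell(\sqrt{1+\lambda^2}\,K_T)$. Hence $\kappa(W)\le\kappa(K)\le\sum\kappa(K_j)\le\Gamma$. ∎

## 3 The asymptotic properties of the optimal control, the estimate from below and the growth of the Riccati solution

We first show that a control must be large if it makes $\det(I+\hat u)$ small.

**Lemma 7.** *Let $u\in L^2(0,T;\mathbb C^{m\times m})$, extended by zero. The function*
$$V=\operatorname{Re}\operatorname{tr}\hat u+\tfrac12\mathcal P\left[|\hat u|^2\right]-\log|\det(I+\hat u)|$$
*is nonnegative and superharmonic on $\Pi$, and $M(V)=\|u\|^2$.*

*Proof.* Superharmonicity is clear. Apply $\log x\le(x^2-1)/2$ to the singular values of $I+\hat u$. This gives
$$\log|\det(I+\hat u)|\le\operatorname{Re}\operatorname{tr}\hat u+\tfrac12|\hat u|^2 .$$
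Since $\hat u\in H^2(\Pi)$, we have $|\hat u|^2\le\mathcal P[|\hat u|^2]$. So $V\ge0$.

By Plancherel's theorem, the Poisson term contributes $\|u\|^2$ to $M(V)$. On a half-plane far to the right, $\log\det(I+\hat u)-\operatorname{tr}\hat u$ is holomorphic and $O(|\hat u|^2)$. It belongs to $H^1$ there, so its integrals on vertical lines vanish. ∎

The next lemma is the main step. It uses the following theorem of Eremenko, Fuglede and Sodin [6]. *For a finite family of differences of subharmonic functions in the plane, the Riesz charge of the lower envelope is the infimum of the charges of the lower envelopes of the pairs.* We need only this local consequence:

> **(EFS)** If $f_1,\dots,f_k$ are subharmonic in a disc, $k\ge2$, and $\min(f_i,f_j)$ is subharmonic for all $i\ne j$, then $\min_jf_j$ is a.e. equal to a subharmonic function.

For matrix functions $f_T$ indexed by a sequence $T\to\infty$, we write
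$$\operatorname{ex}f_T(s)=\limsup_T\frac1T\log|f_T(s)| .$$

**Lemma 8.** *Let $K$ be fully branched, with $E$ as in Definition 1. Let the matrices $z_T$, $w_T$ be holomorphic and locally uniformly $O(\sqrt T)$ on $\Pi\setminus E$. Suppose that, for some large $\sigma$, the principal branch satisfies*
$$\operatorname{ex}(\hat Kz_T-w_T)\le\sigma-\operatorname{Re}s\qquad\text{for }\operatorname{Re}s>\sigma,\ s\notin E . \tag{11}$$
*Then there are a subsequence and a superharmonic function $v$ on $\Pi$, with $0\le v\le\frac12\operatorname{Re}s$, such that:*

1. *$\operatorname{ex}z_T\le-v$ a.e.;*
2. *at a.e. point, some branch satisfies $\operatorname{ex}(\hat Kz_T-w_T)\le-\frac12\operatorname{Re}s$;*
3. *$M(v)\ge\frac12c(K)$, and $M(v)>0$ if $\hat K$ has more than one branch.*

*Proof.* **Step 1: the limit functions.** The branches of $\hat K$ form a connected covering surface $\mathcal R$ of $\Pi\setminus E$, with at most countably many sheets. Consider
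$$\frac1T\log|\hat Kz_T-w_T|\ \text{ on }\mathcal R,\qquad\frac1T\log|(z_T,w_T)|\ \text{ on }\Pi .$$
Off fixed discrete sets these functions are subharmonic, with local upper bounds which tend to $0$. By the compactness theorem [9, Theorem 4.1.9], a subsequence converges a.e. to functions $\varphi\le0$ and $\psi\le0$, respectively. Each limit is subharmonic or identically $-\infty$. Being bounded above, the limits extend across the discrete sets. By (11), the restriction $\varphi_0$ of $\varphi$ to the principal sheet satisfies
$$\varphi_0\le\sigma-\operatorname{Re}s\qquad\text{for }\operatorname{Re}s>\sigma . \tag{12}$$

Suppose that there is only one branch. Then $\varphi\le-\operatorname{Re}s$ by Lemma 3(b). Every bounded open neighbourhood of $E\cap\{|s|\le\rho\}$ is a cut, so $c(K)=0$. We take $v=0$.

From now on there are at least two branches. Over a disc in $\Pi\setminus E$, let $\varphi_1,\varphi_2,\dots$ be the restrictions of $\varphi$ to the sheets. For $i\ne j$ the map
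$$(z,w)\mapsto(\hat K_{(i)}z-w,\ \hat K_{(j)}z-w)$$
is invertible at a.e. point, because $K$ is fully branched. Therefore
$$\max(\varphi_i,\varphi_j)=\psi\qquad(i\ne j). \tag{13}$$
This holds a.e., hence everywhere, since subharmonic functions which agree a.e. are equal. Thus at each point at most one $\varphi_j$ differs from $\psi$.

If $\psi\equiv-\infty$, we take $v=\frac12\operatorname{Re}s$. Otherwise $\varphi$ and $\psi$ are finite a.e., and we take
$$v=\min\left(-\psi,\tfrac12\operatorname{Re}s\right).$$
Property 1 is then clear.

**Step 2: we prove that**
$$\psi+\min_j\varphi_j\le-\operatorname{Re}s\quad\text{at every point of }\Pi\setminus E\text{ where }\psi>-\infty . \tag{14}$$
By (13), $\min(\psi+\varphi_i,\psi+\varphi_j)=\varphi_i+\varphi_j$ is subharmonic. By (EFS), $\psi+\min_{j\le k}\varphi_j$ equals a.e. a subharmonic function $S_k$. The identity
$$S_k+(k-2)\psi=\varphi_1+\dots+\varphi_k$$
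holds a.e., hence everywhere. So $S_k=\psi+\min_{j\le k}\varphi_j$ wherever $\psi$ is finite.

The $S_k$ decrease, and at each point the minimum of the $\varphi_j$ is attained. So their limit $S$ is finite a.e. and subharmonic. It equals $\psi+\min_j\varphi_j$ wherever $\psi$ is finite, and thus does not depend on the disc or on the numbering of the sheets. Since $S\le0$, it extends to $\Pi$. Now (12) and Lemma 3(b), applied to $-S$, give (14).

Since $\min_j\varphi_j\le\psi$, property 2 follows from (14).

**Step 3: construction of a cut.** Fix $0<\theta<\frac12$. The set
$$\Omega=\{s\in\Pi:\ \psi(s)<-\theta\operatorname{Re}s\}$$
is open, and $\operatorname{hcap}\Omega\le M(v)/\theta$ by Lemma 3(a).

Let $s\notin\Omega\cup E$. By (13) and (14), one of the values $\varphi_j(s)$ is at most $-(1-\theta)\operatorname{Re}s$, and all the others are at least $-\theta\operatorname{Re}s$. So exactly one branch over $s$ lies in the set $\{\varphi<-\frac12\operatorname{Re}s\}\subset\mathcal R$. We select this branch. The selection is continuous on $\Pi\setminus(\Omega\cup E)$, because that set is open in $\mathcal R$.

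The selected branch is principal when $|s|>2\rho$. Indeed, $\zeta=s-\rho^2/s$ maps $D_\rho$ conformally onto $\Pi$, and $\operatorname{Re}\zeta\le\operatorname{Re}s$. By (12) and Lemma 3(b) in the variable $\zeta$,
$$\varphi_0\le-\operatorname{Re}\zeta=-\left(1-\rho^2/|s|^2\right)\operatorname{Re}s\qquad\text{on }D_\rho .$$

Let $O$ be the union of $\Omega\cap\{|s|<3\rho\}$ and of a bounded open set, of capacity less than $\eta$, which contains $E\cap\{|s|\le3\rho\}$. On $\Pi\setminus O$ we use the selected germ for $|s|<3\rho$ and the principal germ for $|s|>2\rho$. This is a continuous family of germs.

These germs come from a single function. For each $s\in\Pi\setminus O$, choose a disc centred at $s$ on which one meromorphic function represents the germs at all the points of $\Pi\setminus O$ in the disc. Then halve the radii. If two halved discs meet, the larger original disc contains both centres, so the two functions agree on the intersection. Hence $O$ is a cut, and
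$$c(K)\le M(v)/\theta+\eta .$$
Let $\eta\to0$ and $\theta\to\frac12$. We get $M(v)\ge\frac12c(K)$.

Finally, if $M(v)=0$, then $\psi\equiv0$ and $\Omega$ is empty. The selection is then a global section of the connected covering $\mathcal R$, which is impossible with two or more sheets. ∎

We apply the two lemmas to the optimal controls. Let $u_T$ be the minimizer in (4) and let $y_T=G+G*u_T$ on $(0,T)$. Both are extended by zero.

**Proposition 9.** *Let $G$ be a tame kernel of the form (10). Here the $R_i$ may be any rational matrices such that $R_1$ and $R_2$ have rank $r$ over the field of rational functions, and the blocks $K_j$ are fully branched. Then*
$$\liminf_{T\to\infty}\frac{\|u_T\|^2}{T}\ge\Gamma .$$
*The lower limit is positive if some $\hat K_j$ has more than one branch.*

*Proof.* Take a sequence which realizes the lower limit, and put
$$a_T=I+\hat u_T,\qquad b_T=\hat y_T .$$
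Since $\Phi_G(T)=O(T)$, these functions are locally uniformly $O(\sqrt T)$ on $\Pi$. For large $\operatorname{Re}s$,
$$\hat Ga_T-b_T=\int_T^\infty e^{-st}(G+G*u_T)(t)\,dt .$$
The function $G+G*u_T$ is $O(\sqrt T\,e^{\sigma t})$ for a fixed large $\sigma$. So $\operatorname{ex}(\hat Ga_T-b_T)\le\sigma-\operatorname{Re}s$ for $\operatorname{Re}s>\sigma$.

Let $R_1^-$ be a rational left inverse of $R_1$, and define
$$w_T=R_1^-(b_T-R_3a_T),\qquad z_T=R_2a_T+R_0w_T .$$
By (10),
$$\hat Kz_T-w_T=(I-\hat KR_0)\,R_1^-\,(\hat Ga_T-b_T).$$
We add the poles of the rational matrices to $E$. Then Lemma 8 applies to $K_j$ and the $j$-th blocks of rows of $z_T$ and $w_T$. We obtain functions $v_1,\dots,v_q$ along a common subsequence.

At a.e. point $s$, choose for each $K_j$ the branch given by property 2, and put $e_T=\hat Kz_T-w_T$ with these branches. Then
$$R_2a_T=(I-R_0\hat K)z_T+R_0e_T . \tag{15}$$
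Consider the matrix formed by the $2r$ rows of $z_T$ and $e_T$. A row in block $j$ of $z_T$ has $\operatorname{ex}\le-v_j$. A row of $e_T$ has $\operatorname{ex}\le-\frac12\operatorname{Re}s$, which is at most $-v_j$ for every $j$. So every $r\times r$ minor of this matrix has $\operatorname{ex}\le-\sum r_jv_j$.

By (15) and the Cauchy–Binet formula, the same bound holds for the $r\times r$ minors of $R_2a_T$. Complete $R_2$ with constant rows to an invertible rational $m\times m$ matrix, and use the Laplace expansion. We get
$$\operatorname{ex}\det a_T\le-\sum_jr_jv_j\qquad\text{a.e.}$$

Let $V_T$ be the function of Lemma 7 for $u_T$. Since $\hat u_T/T\to0$, we have $\liminf V_T/T\ge\sum r_jv_j$ a.e. Apply Fatou's lemma on almost every vertical line, and let the line move to the right. This gives
$$\sum_jr_jM(v_j)\le\liminf_{T\to\infty}\frac{\|u_T\|^2}{T}. \tag{16}$$
Both assertions follow from property 3. ∎

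### 3.1 The growth of the Riccati solution

We now combine the two estimates. We recall that the weight $e^{2\alpha t}$ has been absorbed in $A$ and $N$.

**Theorem 10.** *Let $N$ have the form (9) with fully branched blocks, for example with scalar continuable kernels $K_j$. Assume that the rational matrices $C(sI-A)^{-1}B$ and $Q^{1/2}(sI-A)^{-1}F$ have rank $r$. Then*
$$\lim_{T\to\infty}\frac{\operatorname{tr}B^*P(T)B}{T}=\frac12\sum_{j=1}^qr_j\,c(K_j).$$
*The part $\|y_T\|^2$ of this cost which is due to the state is $o(T)$. If in addition $q=1$ and $r=m$, then*
$$\frac1T\,B^*P(T)B\longrightarrow\frac12c(K)\,I .$$

*Proof.* Proposition 9 gives $\liminf\Phi_G(T)/T\ge\Gamma$. Together with Lemma 4 and Corollary 6, this yields $2T^{-2}\int_0^T\Phi_G\to\Gamma$.

By monotonicity, $\Phi_G(T)$ lies between its means on $((1-\varepsilon)T,T)$ and on $(T,(1+\varepsilon)T)$. Divided by $T$, these means tend to $(1\mp\varepsilon/2)\Gamma$. So $\Phi_G(T)/T\to\Gamma$. Since $\Phi_G=\|u_T\|^2+\|y_T\|^2$, Proposition 9 also shows that $\|y_T\|^2=o(T)$.

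Now let $q=1$ and $r=m$. Fix a unit vector $\xi$ and a sequence which realizes $\liminf\|u_T\xi\|^2/T$. Lemma 8, applied to $z_T\xi$ and $w_T\xi$, gives a function $v$. Since $R_2$ is invertible, (15) gives $\operatorname{ex}(\xi^*a_T\xi)\le-v$ a.e. Lemma 7 for the scalar function $\xi^*u_T\xi$, and Fatou's lemma, now give
$$\liminf\frac{\xi^*B^*P(T)B\xi}{T}\ge\liminf\frac{\|u_T\xi\|^2}{T}\ge\frac12c(K).$$
Complete $\xi$ to an orthonormal basis and compare with the limit of the trace. It follows that $\xi^*B^*P(T)B\xi/T\to\frac12c(K)$. Polarization ends the proof. ∎

Without structural assumptions we still obtain the order of growth.

**Theorem 11.** *Let $N$ be any continuable kernel and let $G$ be the impulse response of (1). Then the lower and upper limits of*
$$\frac2{T^2}\int_0^T\operatorname{tr}B^*P(t)B\,dt$$
*lie between $\frac12c(G)$ and $\frac{pm}{p+m}c(G)$. Moreover $\operatorname{tr}B^*P(T)B=O(T)$. This trace is $o(T)$ if $\hat G$ has one branch. It is bounded below by a positive multiple of $T$, for large $T$, if $\hat G$ has more than one.*

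*Proof.* The estimates from above follow from Lemma 4, Proposition 5 and (8). If there is one branch, then $c(G)=0$, as in Step 1 of Lemma 8.

For the estimate from below, choose unit vectors $\xi$, $\eta$ such that distinct branches of $\hat G$ give distinct branches of $\hat f$, where $f=\eta^*G\xi$. This is possible because there are only countably many pairs of branches at a base point. Then $\hat f$ and $\hat G$ have the same covering surface.

We claim that $c(G)\le c(f)$. Take a cut for $f$, and add to it an open set of small capacity which contains $E\cap\{|s|\le\rho\}$, with $\rho$ large. On the component of its domain which contains the large values of $s$, the single valued continuation of $\hat f$ determines one of $\hat G$, away from these points of $E$. On the other components we use the zero function. This proves the claim.

The operator $f_T$ is a compression of $G_T$, so $\ell(f_T)\le\ell(G_T)$. Apply Proposition 9 to $f$, with $K=f$, $R_0=R_3=0$ and $R_1=R_2=1$. We find that $\liminf\Phi_f(T)/T$ is at least $\frac12c(G)$, and is positive if there is more than one branch. Lemma 4 and (8) complete the proof. ∎

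**Example 12 (relaxation kernels).** Let $k(t)=e^{-\delta t}k_0(t)$, where $k_0$ is either $(1+t)^{-\gamma}$ with $\gamma>0$, or the Mittag-Leffler function $E_\gamma(-t^\gamma)$ with $0<\gamma<1$. Let $a=\alpha-\delta>0$. The kernel $e^{\alpha t}k$ is continuable with $E=\{a\}$. Its transform is multivalued, and it is single valued off $(0,a]$. We show that
$$c(e^{\alpha t}k)=a^2/2 .$$

The function $v_0=\operatorname{Re}s-|\operatorname{Re}\sqrt{s^2-a^2}|$ is the potential of a measure $\mu$ on $(0,a]$. It equals $\operatorname{Re}s$ on this segment, and $M(v_0)=a^2/2$. The set $\{(1+\eta)v_0>\operatorname{Re}s\}$, intersected with a large disc, is a cut. So $c\le a^2/2$ by Lemma 3(a).

Conversely, a cut $O$ meets every line $\operatorname{Re}s=x$ with $0<x<a$. Otherwise this line and a large arc would form a loop around $a$ which preserves the principal germ. Hence every compact subinterval of $(0,a)$ is covered by the projections of finitely many closed horizontal segments in $O$. Move the corresponding part of $\mu$ vertically onto these segments. The energy does not increase, because $g(s,z)\le g(\operatorname{Re}s,\operatorname{Re}z)$. Exhausting $(0,a)$, we get
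$$\operatorname{hcap}O\ge4\int x\,d\mu-2I(\mu)=2\int x\,d\mu=a^2/2 .$$

Now let $N=k(t)A_1$ in (1)–(2), with $B$ invertible and $Q>0$. Take a rank factorization $A_1=FC$. Theorem 10 gives
$$\lim_{T\to\infty}\frac{\operatorname{tr}B^*P(T)B}{T}=\frac{(\alpha-\delta)^2}{4}\operatorname{rank}A_1 .$$
If $A_1$ is invertible, then $P(T)/T\to\frac14(\alpha-\delta)^2(BB^*)^{-1}$. ∎

**Example 13 (an oscillating kernel).** Let $k$ be the Bessel function $J_0$, so that $\hat k=(s^2+1)^{-1/2}$, and let $\alpha>0$. Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of modulus $\varkappa=\alpha/\sqrt{1+\alpha^2}$. We show that the contribution of such a channel is
$$\tfrac12c(e^{\alpha t}J_0)=(1+\alpha^2)\frac{\mathbf E}{\mathbf K}-1 . \tag{17}$$

The surface $\mathcal R$ is that of $y^2=(s^2+1+\alpha^2)^2-4\alpha^2s^2$ over $\Pi$, with $y\sim s^2$ on the principal sheet. For real $d$ put
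$$\chi=\operatorname{Re}\int_{\alpha+i}^s\frac{s^2+d}{y}\,ds .$$
By conjugation symmetry, the integral between $\alpha-i$ and $\alpha+i$ is imaginary. So $\chi$ is single valued and harmonic on $\mathcal R$. It changes sign with the sheet, and it is constant along the imaginary axis.

We choose $d$ so that this constant is zero. Integrate along the circle $|s|^2=1+\alpha^2$, with $\operatorname{Re}s=\alpha\sin\phi$. The condition becomes
$$\int_0^{\pi/2}\frac{d-1-\alpha^2+2\alpha^2\sin^2\phi}{\sqrt{1-\varkappa^2\sin^2\phi}}\,d\phi=0,$$
that is, $d=(1+\alpha^2)(2\mathbf E/\mathbf K-1)$.

On the principal sheet, for large $|s|$, $\chi$ is the real part of an odd real series $s-h/s+\dots$, with $h=d-1+\alpha^2$. So $v_0=\operatorname{Re}s-|\chi|$ is superharmonic and vanishes on the axis and at infinity. Hence $v_0\ge0$ and $M(v_0)=h$. The condition $\chi>0$ selects a single valued branch off the bounded set $\{\chi=0\}$, where $v_0=\operatorname{Re}s$. As in Example 12, $c\le h$.

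For the converse, apply Proposition 9 to $G=K=e^{\alpha t}J_0$, and let $\varphi$, $\psi$, $v$ be as in Lemma 8. Consider the maximum over the two sheets of
$$\varphi+\tfrac12(1-\varepsilon)(\operatorname{Re}s+\chi).$$
It is subharmonic and bounded above in each strip $0<\operatorname{Re}s<\sigma'$, with nonpositive upper limits on the axis. On the line $\operatorname{Re}s=\sigma'$ it is at most $o(1)$ as $\sigma'\to\infty$: we use (12) on the principal sheet and $v_0\to0$ on the other. So it is nonpositive.

Letting $\varepsilon\to0$ and using (13), we get $v\ge v_0/2$. By (16) and Proposition 5, $h/2\le M(v)\le c/2$. Thus $c=h$, which is (17). ∎

**Remark 14.** We add two comments on the scope of the results.

- A finite sum of exponentials has a rational transform, so it gives $\operatorname{tr}B^*P(T)B=o(T)$ for every $\alpha$. No fixed approximation of this kind reproduces the linear growth in Examples 12 and 13.
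- When the hypotheses of Theorem 10 fail, we have only the bounds of Theorem 11. They coincide if $p=m=1$, but we have not proved that the limit exists for every continuable matrix kernel. Terminal weights, and kernels which are unbounded at $t=0$, are not treated here.
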